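\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\ff{\varphi}
\def\al{\alpha}
\def\bt{\beta}
\def\ga{\gamma}
\def\ka{\kappa}
\def\la{\lambda}
\def\ep{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{On sharp convergence exponents of dual greedy algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study greedy expansions in Banach spaces and bound their error by the product $\|f\|^{1-\al}\|f\|_{A_1}^\al$. For two dual greedy algorithms in $L_s$, $1<s<\infty$, we find a necessary and sufficient condition for the exponent given by the DeVore--Temlyakov argument to be best possible. The condition fails in a Hilbert space but holds when $s$ is not too close to $2$. In particular, we find the worst-case convergence exponent of the Weak Dual Greedy Algorithm in $L_s$ for $s\le 3/2$ and for $s\ge 3$. We also show that the analog of the Pure Greedy Algorithm with an explicit step has the worst-case rate $m^{-1/6+o(1)}$ in $L_s$, $s\ge4$. For the class of spaces with modulus of smoothness at most $\ga u^q$, $\ga\ge1/2$, we improve the known exponent of the Dual Greedy Algorithm with parameters $(t,b,\mu)$ and include the case $b=1$. The new exponent is sharp in this class when $\ga$ exceeds an explicit bound.
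\end{abstract}

\section{Introduction}
\label{I}

We first describe the problem in general terms. Let $X$ be a real Banach space whose modulus of smoothness satisfies
\be\label{rho}
\rho(u,X):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1\le \mu(u):=\ga u^q
\ee
with $1<q\le2$. Throughout, $p:=q/(q-1)$. For $L_s:=L_s[0,1]$, $1<s<\infty$, we always use the standard majorant
\be\label{mu}
\mu(u)=u^s/s\quad (s\le2),\qquad \mu(u)=(s-1)u^2/2\quad (s\ge2).
\ee
A dictionary is a symmetric set $\D$ of unit vectors with dense span. We write $A_1(\D)$ for its closed convex hull and $\|\cdot\|_{A_1(\D)}$ for the Minkowski functional of $A_1(\D)$. For $f\ne0$ let $F_f$ be the norming functional of $f$, and let $r_\D(f):=\sup_{g\in\D}F_f(g)$.

Fix $t\in(0,1]$. A dual greedy expansion of $f_0:=f$ is built by the rule
$$
f_m:=f_{m-1}-c_m\ff_m,\qquad \ff_m\in\D,\qquad F_{f_{m-1}}(\ff_m)\ge t\,r_\D(f_{m-1}),
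$$
and it stops if $f_m=0$. There are two standard ways to choose $c_m$ (see \cite{VTbook}, Ch.~6).

{\bf Weak Dual Greedy Algorithm (WDGA$(t)$).} The coefficient $c_m$ minimizes $\|f_{m-1}-c\ff_m\|$ over $c\in\R$.

{\bf Dual Greedy Algorithm with parameters $(t,b,\mu)$ (DGA$(t,b,\mu)$).} Here $b\in(0,1]$, and $c_m>0$ solves
$$
\|f_{m-1}\|\,\mu(c_m/\|f_{m-1}\|)=\frac b2\,c_m\,t\,r_\D(f_{m-1}).
$$
In the modification DGA$(t,b,\mu)^*$ the number $t\,r_\D(f_{m-1})$ in this equation is replaced by $F_{f_{m-1}}(\ff_m)$. Everything that we prove for the DGA$(t,b,\mu)$ is proved for this modification as well.

Following Temlyakov \cite{VT23}, we associate with each algorithm the quantities
$$
\ga_m(\al,X):=\sup\frac{\|f_m\|}{\|f\|^{1-\al}\|f\|_{A_1(\D)}^{\al}},\qquad \al\in(0,1].
$$
The supremum is over all dictionaries, all $f\neq0$ with $\|f\|_{A_1(\D)}<\infty$, and all realizations of the first $m$ steps. These quantities do not increase with $\al$, and $\ga_m(1,X)$ is the usual worst-case error on $A_1(\D)$. In general no method of $m$-term approximation can give more than $m^{-\al/p}$. The problem is to find the $\al$ for which a greedy expansion attains this optimal order, and to find its rate for the remaining $\al$.

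In a Hilbert space $H$ both the WDGA$(1)$ and the DGA$(1,1,\mu)$ are the Pure Greedy Algorithm (PGA). DeVore and Temlyakov \cite{DT} proved that $\ga_m(1,H)\le m^{-1/6}$, and their argument gives $\ga_m(\al,H)\le m^{-\al/2}$ for $\al\le1/3$ (see \cite{VT23}). The exponent $1/6$ is not sharp. The upper bounds of \cite{KT}, \cite{Sil} and the lower bounds of \cite{LT}, \cite{Liv}, \cite{KS} finally met at $0.182\ldots$.

Much less is known in Banach spaces. The following theorem is from \cite{VT23}. The corresponding bound on $A_1(\D)$ goes back to \cite{VT07}, and an extension to monotone weakness sequences is in \cite{ST}.

\begin{Theorem}\label{T0} Let $X$ satisfy (\ref{rho}) and let $b<1$. Then for the DGA$(t,b,\mu)$
$$
\ga_m(\al,X)\le C(t,b,\ga,q)m^{-\al/p},\qquad \al\le\frac{t(1-b)}{1+t(1-b)}.
$$
\end{Theorem}

It is pointed out in \cite{VT23} that the method does not cover $b=1$ and that it is less precise than the Hilbert space method. The lower bounds there concern best $m$-term approximation, so they do not show whether the restriction on $\al$ is necessary. Convergence of the WDGA in $L_s$ was proved by Ganichev and Kalton \cite{GK}. We are not aware of a sharp exponent on $A_1(\D)$ for either algorithm in an infinite-dimensional non-Hilbert space.

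We now formulate our results. For real $x,y$ denote
$$
J(x):=|x|^{s-1}\operatorname{sign}x,\qquad D(y,x):=\frac{|y|^s-|x|^s}{s}-J(x)(y-x),
$$
$$
C_s:=\sup_{x\ne y}\frac{D(y,x)}{D(x,y)},\qquad
\vartheta_s:=\frac s2\sup_{x\neq y}\frac{D(y,x)}{|y-x|^s}\quad(s<2),\qquad \vartheta_s:=\frac12\quad(s\ge2).
$$
The ratio defining $C_s$ is homogeneous, is continuous off the diagonal, and tends to $1$ as $y/x\to1$. Hence $C_s<\infty$. An inequality of this kind is the basis of \cite{GK}. The pairs $(0,1)$ and $(1,0)$ show that
\be\label{Cs}
C_s\ge\max\{s-1,(s-1)^{-1}\}.
\ee
We have $C_2=1$. For $s=4$ we have $D(y,x)=\frac14(y-x)^2(y^2+2xy+3x^2)$, which gives $C_4=2+\sqrt3$. We show in Section \ref{U} that $\vartheta_s<1$.

\begin{Theorem}\label{T1} Let $1<s<\infty$ and $t,b\in(0,1]$, and let $\mu$ be given by (\ref{mu}), so that $p=\max\{2,s/(s-1)\}$. Put
$$
\ka:=\frac{t}{1+C_s}\ \text{ for the WDGA}(t),\qquad \ka:=t(1-b\vartheta_s)\ \text{ for the DGA}(t,b,\mu),
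$$
and $\al_*:=\ka/(1+\ka)$.

(i) For $\al\le\al_*$ we have $\ga_m(\al,L_s)\asymp m^{-\al/p}$.

(ii) If
\be\label{cond}
\frac{1+\ka}{1-\ka}\le C_s,
\ee
then $\ga_m(\al,L_s)=m^{-\al_*/p+o(1)}$ for all $\al\in[\al_*,1]$.

(iii) If (\ref{cond}) fails, then $\ga_m(\al,L_s)\asymp m^{-\al/p}$ for some $\al>\al_*$.
\end{Theorem}

Part (i) is a combination of known ideas. The main statement is (ii), and (iii) shows that its hypothesis is exact. For the WDGA$(t)$ condition (\ref{cond}) means $t\le C_s-1$. Thus (\ref{Cs}) gives the following corollary.

\begin{Corollary}\label{C1} (a) Let $1<s\le3/2$ or $3\le s<\infty$. Then for the WDGA$(t)$, $t\in(0,1]$,
$$
\ga_m(1,L_s)=m^{-\frac{t}{p(1+t+C_s)}+o(1)}.
$$
For $s=4$ and $t=1$ the exponent is $1/(8+2\sqrt3)$.

(b) Let $4\le s<\infty$. Then for the DGA$(1,1,\mu)$ we have $\ga_m(1,L_s)=m^{-1/6+o(1)}$, and $\ga_m(\al,L_s)=O(m^{-\al/2})$ if and only if $\al\le1/3$.
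\end{Corollary}

So the numbers $1/6$ and $1/3$, which are not sharp in a Hilbert space, are sharp in $L_s$ for $s\ge4$. Our second result replaces Theorem \ref{T0}.

\begin{Theorem}\label{T2} Let $1<q\le2$, $\ga\ge1/2$ and $t,b\in(0,1]$. Consider the DGA$(t,b,\mu)$ with $\mu(u)=\ga u^q$, and put
$$
\theta_q:=(1-2^{1-p})^{q-1},\qquad \ka:=t(1-b\theta_q),\qquad\al_*:=\frac{\ka}{1+\ka}.
$$

(i) For every $X$ satisfying (\ref{rho}) and every $\al\le\al_*$ we have $\ga_m(\al,X)\le C(t,b,\ga,q)m^{-\al/p}$.

(ii) Assume that
\be\label{cond2}
q\ga>\left(\frac{1+\ka}{1-\ka}\right)^{q/2}.
\ee
Then for every $\ep>0$ there exist a space $X$ satisfying (\ref{rho}), a dictionary $\D$, an element $f\in A_1(\D)$, a realization of the algorithm, and $c>0$ such that $\|f_m\|\ge cm^{-\al_*/p-\ep}$ for all $m\ge1$.
\end{Theorem}

Since $1/2\le\theta_q<1$, part (i) improves Theorem \ref{T0} and includes $b=1$. For $b=1$ condition (\ref{cond2}) holds for all $\ga\ge2$.

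The upper bounds are proved in Section \ref{U}. Section \ref{C} contains a general construction of slowly converging expansions. We apply it to $L_s$ in Section \ref{L} and to the class (\ref{rho}) in Section \ref{B}.

\section{Upper bounds}
\label{U}

Consider a realization with nonzero residuals. Denote
$$
a_m:=\|f_m\|,\quad F_m:=F_{f_m},\quad r_m:=r_\D(f_m),\quad B_m:=\|f\|_{A_1(\D)}+\sum_{j=1}^mc_j.
$$
We have $\|f_m\|_{A_1(\D)}\le B_m$ and $|F_m(g)|\le r_m\|g\|_{A_1(\D)}$. Hence $a_m\le r_mB_m$, that is,
\be\label{hd}
h_m:=\frac{c_{m+1}}{B_m}\le d_m:=\frac{c_{m+1}r_m}{a_m}.
\ee
The constants in this section do not depend on $\D$, $f$ or the realization. The next lemma is the argument of \cite{DT}, \cite{VT07}, \cite{VT23}.

\begin{Lemma}\label{UL1} Suppose that $a_{m+1}\le a_m(1-cr_m^p)$ for all $m$, with $c>0$. Then
\be\label{aB}
(a_m/B_m)^p\le(1+cm)^{-1}.
\ee
If in addition $a_mB_m^\ka\le Ca_0B_0^\ka$ for all $m$, then $a_m\le C'm^{-\al/p}a_0^{1-\al}B_0^\al$ for $\al\le\ka/(1+\ka)$.
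\end{Lemma}
\begin{proof} The numbers $x_m:=(a_m/B_m)^p$ satisfy $x_0\le1$ and $x_{m+1}\le x_m(1-cx_m)$. So $x_{m+1}^{-1}\ge x_m^{-1}+c$, which gives (\ref{aB}). The identity $a_m^{1+\ka}=a_mB_m^\ka x_m^{\ka/p}$ gives the bound for $\al=\ka/(1+\ka)$. For smaller $\al$ we combine it with $a_m\le a_0$.
\end{proof}

For both versions of the DGA$(t,b,\mu)$ with $\ga\ge1/2$ the number $u:=c_{m+1}/a_m$ satisfies
\be\label{step}
2\ga u^q\le buF_m(\ff_{m+1}),\qquad \left(\frac{tbr_m}{2\ga}\right)^{p-1}\le u\le r_m^{p-1}\le1.
\ee
In particular, $cr_m^p\le d_m\le r_m^p$. Also, $td_m\le uF_m(\ff_{m+1})\le d_m$.

The improvement over Theorem \ref{T0} comes from the following one-sided estimate. Put $\omega:=2^{1-p}$ and
$$
\Theta(d):=(1-\omega)^q\sum_{j=0}^\infty\omega^j(1-\omega^{j+1}d)^{1-q},\qquad 0\le d\le1.
$$
This function is increasing and Lipschitz, $\Theta(0)=\theta_q$, and $\Theta(1)<1$.

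\begin{Lemma}\label{UL2} Let $X$ satisfy (\ref{rho}), and let $\|x\|=1$, $\|y\|\le1$. Then
$$
\|x+y\|\le1+F_x(y)+2\ga\,\Theta(|F_x(y)|)\,\|y\|^q.
$$
\end{Lemma}
\begin{proof} Let $d:=|F_x(y)|$ and $W(v):=\|x+vy\|-1-vF_x(y)$. Then $0\le W(v)\le2\ga|v|^q$ for all real $v$. For $0<v\le1$ apply (\ref{rho}) at the point $x+\omega vy$, whose norm is at least $1-\omega vd$, with the increment $(1-\omega)vy$. Dropping the term $W((2\omega-1)v)\ge0$, we get
$$
W(v)\le2W(\omega v)+2\ga(1-\omega)^qv^q\|y\|^q(1-\omega vd)^{1-q}.
$$
We use this for $v=1,\omega,\omega^2,\dots$. Since $2\omega^q=\omega$, we have $2^jW(\omega^j)\to0$, and the lemma follows.
\end{proof}

{\bf Proof of Theorem \ref{T2} (i).} By Lemma \ref{UL2} and (\ref{step}),
$$
a_{m+1}\le a_m(1-\ka_md_m),\qquad \ka_m:=t(1-b\Theta(d_m))\ge\ka':=t(1-b\Theta(1))>0.
$$
So the first assumption of Lemma \ref{UL1} holds, and we have (\ref{aB}). Put $\Phi_m:=a_mB_m^\ka$. Then
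$$
\ln(\Phi_{m+1}/\Phi_m)\le\ka h_m-\ka_md_m.
$$
If $\ka'd_m\ge\ka h_m$, the right side is not positive. Otherwise $r_m\le(\ka/\ka')a_m/B_m$, and (\ref{aB}) gives $d_m\le r_m^p\le C/(m+1)$. In this case, by (\ref{hd}), the right side is at most $(\ka-\ka_m)d_m\le C'(m+1)^{-2}$. Hence $\Phi_m\le C''\Phi_0$, and Lemma \ref{UL1} applies. \qed

{\bf Proof of Theorem \ref{T1} (i).} We show that for both algorithms in $L_s$
\be\label{dec}
a_{m+1}\le a_m(1-\ka d_m).
\ee
Let $\|x\|=1$. For $s\ge2$, H\"older's inequality shows that the second derivative of $v\mapsto\|x+vy\|^2$ is at most $2(s-1)\|y\|^2$. So $\|x+y\|^2\le1+2F_x(y)+(s-1)\|y\|^2$. For $s<2$ the definition of $\vartheta_s$ gives $\|x+y\|^s\le1+sF_x(y)+2\vartheta_s\|y\|^s$. In both cases
$$
\|x+y\|\le1+F_x(y)+2\ga\vartheta_s\|y\|^q.
$$
Together with (\ref{step}) this gives (\ref{dec}) for the DGA$(t,b,\mu)$. Note that $\vartheta_s\le\theta_s<1$ for $s<2$. This follows from the iteration in the proof of Lemma \ref{UL2}, applied to $W(v)=D(x+vy,x)$, and the scalar inequality $|x+y|^s+|x-y|^s\le2|x|^s+2|y|^s$.

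For functions write ${\bf D}(g,f):=\int D(g,f)$. For the WDGA we have $F_{m+1}(\ff_{m+1})=0$, and therefore
$$
{\bf D}(f_m,f_{m+1})=\frac{a_m^s-a_{m+1}^s}s,
$$
$$
{\bf D}(f_m,f_{m+1})+{\bf D}(f_{m+1},f_m)=a_m^{s-1}c_{m+1}F_m(\ff_{m+1})\ge ta_m^sd_m.
$$
By the definition of $C_s$ we get $a_{m+1}^s\le a_m^s(1-s\ka d_m)$, which implies (\ref{dec}).

The first assumption of Lemma \ref{UL1} holds for the DGA$(t,b,\mu)$ by (\ref{dec}) and (\ref{step}). It holds for the WDGA because its step is at least as good as the step of the DGA$(t,1,\mu)$ in the same direction. By (\ref{dec}) and (\ref{hd}) the numbers $\Phi_m=a_mB_m^\ka$ satisfy
\be\label{Phi}
\ln(\Phi_m/\Phi_{m+1})\ge\ka(d_m-h_m)+\ka(h_m-\ln(1+h_m))\ge0.
\ee
Lemma \ref{UL1} now gives the upper bound.

The lower bound $\ga_m(\al,L_s)\ge cm^{-\al/p}$ holds for all $\al$, by examples of the type used in \cite{VT23}. Let $e_1,\dots,e_{2m}$ be normalized indicators of disjoint intervals if $s\le2$, and Rademacher functions if $s>2$. There is a projection $P$ onto their span with $\|P\|\le C(s)$. Let $\D$ consist of the $\pm e_i$ and the unit vectors of $\ker P$, and let $f=\sum e_i$. Then $\|f\|\asymp m^{1/q}$, $\|f\|_{A_1(\D)}\le2m$, and $\|f_m\|\ge c\|Pf_m\|\ge c'm^{1/q}$. \qed

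{\bf Proof of Theorem \ref{T1} (iii).} As in the Hilbert space arguments of \cite{KT}, \cite{Sil}, we compare two distant residuals. For $k<m$ we have $F_m(f_k)\le r_mB_k$ and $F_k(f_k-f_m)\le r_k(B_m-B_k)$. So the inequality ${\bf D}(f_k,f_m)\le C_s{\bf D}(f_m,f_k)$ implies
\be\label{two}
(1+C_s)\frac{a_k^s-a_m^s}{s}+a_m^s-a_m^{s-1}r_mB_k\le C_sa_k^{s-1}r_k(B_m-B_k).
\ee

We claim that there is $\eta>0$ such that $\ln(\Phi_n/\Phi_{n'})\ge\eta$ whenever $B_{n'}\ge eB_n$. Suppose not, and take a sequence of realizations and pairs $n<n'$ with $B_{n'}\ge eB_n$ and $\Phi_n/\Phi_{n'}\to1$. By (\ref{Phi}), on $[n,n')$ we have $\max h_j\to0$ and $\sum h_j(r_jB_j/a_j-1)\to0$. Hence for any fixed $\Lambda\in(1,e)$ we can choose $k<m$ in $[n,n')$ so that
$$
\frac{B_m}{B_k}\to\Lambda,\qquad \frac{r_kB_k}{a_k}\to1,\qquad \frac{r_mB_m}{a_m}\to1.
$$
Also $a_m/a_k\to\Lambda^{-\ka}$, because $\Phi_m/\Phi_k\to1$. In the limit (\ref{two}) becomes
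$$
(1+C_s)\frac{1-\Lambda^{-s\ka}}s+\Lambda^{-s\ka}(1-\Lambda^{-1})\le C_s(\Lambda-1).
$$
Dividing by $\Lambda-1$ and letting $\Lambda\to1$, we get $(1+C_s)\ka+1\le C_s$. This is (\ref{cond}), a contradiction.

Split $[0,m]$ into consecutive minimal intervals on which $\ln B_j$ grows by at least $1$, and a last interval on which it grows by less than $1$. Consider a minimal interval with growth $l$. If $l\le2$, then $\ln\Phi_j$ drops on it by at least $\eta l/2$. If $l>2$, then its last step has $\ln(1+h_j)\ge l/2>1$, and by (\ref{Phi}) the drop is at least $\ka l/4$. Thus $a_mB_m^{\ka+\delta}\le Ca_0B_0^{\ka+\delta}$ with $\delta:=\min\{\eta/2,\ka/4\}$. It remains to apply Lemma \ref{UL1} with $\ka+\delta$ in place of $\ka$. \qed

\section{A construction of slowly converging expansions}
\label{C}

As in \cite{LT}, \cite{Liv}, \cite{KS}, we prescribe the residuals and read the dictionary off from their differences. The bounds of Section \ref{U} can be sharp only if two things happen together. Each step must gain as little as possible, and $F_m(\ff_j)$ must be close to $-r_m$ for most $j\le m$. We separate these two requirements by taking residuals proportional to $u_m\otimes z_m$ in a Bochner space $L_s(Y):=L_s([0,1];Y)$. The factor $z_m\in Y$ moves fast and is responsible for single steps. The factor $u_m\in L_s$ moves slowly and is responsible for distant pairs of steps. We begin with the slow factor.

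\begin{Lemma}\label{CL1} Let $\bt,w>0$ and $0<C<C_s$. There is a Lipschitz curve $u(\tau)$, $\tau\ge w$, of unit vectors of $L_s$ vanishing on $[1/2,1]$, such that
$$
F_{u(\tau)}(u(\tau'))=e^{-\psi(\tau'-\tau)}.
$$
Here $\psi\in C^1(\R)$ is convex, $\psi(0)=\psi'(0)=0$, $\psi'=-\bt$ on $(-\infty,-w]$, and $\psi'$ equals a constant not exceeding $\bt/C$ on $[w,\infty)$. Moreover, $F_{u(\tau)}(g)=O(e^{-\bt\tau})$ for each $g$ in a dense subspace of $L_s$.
\end{Lemma}
\begin{proof} Choose a real $y\ne1$ with $D(1,y)\ge CD(y,1)$, and put $\nu:=\bt/D(1,y)$. Let $\chi$ be the continuous function that equals $1$ on $(-\infty,0]$, equals $y$ on $[w,\infty)$, and is linear on $[0,w]$. Let $\Pi$ be the Poisson process of intensity $\nu$ on $[0,\infty)$. Its probability space is separable and nonatomic, so we may identify the corresponding $L_s$ space with $L_s[0,1/2]$. Define
$$
U(\tau):=\prod_{T\in\Pi}\chi(\tau-T),\qquad u(\tau):=U(\tau)/\|U(\tau)\|.
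$$
For a bounded function $G$ equal to $1$ outside a bounded set,
\be\label{Poi}
\E\prod_{T\in\Pi}G(T)=\exp\left(\nu\int_0^\infty(G-1)\right).
\ee
We have $F_{u(\tau)}(g)=\E[J(u(\tau))g]$, the function $J$ is multiplicative, and $D(x',x)=|x'|^s/s+(1-1/s)|x|^s-J(x)x'$. Applying (\ref{Poi}) to $\E[J(U(\tau))U(\tau')]$ and to the two norms, we obtain the required formula with
$$
\psi(x)=\nu\int_\R D(\chi(v+x),\chi(v))\,dv.
$$
Its derivative is
$$
\psi'(x)=\nu\,\frac{y-1}{w}\int_0^w\big(J(\chi(v))-J(\chi(v-x))\big)\,dv.
$$
This function is continuous and nondecreasing, and it vanishes at $0$. It equals $\nu D(y,1)\le\bt/C$ for $x\ge w$ and $-\nu D(1,y)=-\bt$ for $x\le-w$.

Disjoint intervals contribute independent factors to $U$, and we may normalize these factors separately. For $0\le h\le1$ the points $T\le\tau-w$ contribute the same factor to $U(\tau)$ and $U(\tau+h)$. The remaining factors differ by at most $hA^{n+1}$, where $A=A(y,w)$ and $n$ is the number of points in $(\tau-w,\tau+1]$. Their norms are bounded below, since they equal $1$ when $n=0$. So $\|u(\tau+h)-u(\tau)\|=O(h)$ uniformly in $\tau$.

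Finally, let $g$ depend only on the points in $[0,T_0]$, and let $\tau>T_0+w$. By (\ref{Poi}) the interval $(T_0,\tau-w]$ contributes the factor $e^{-\bt(\tau-w-T_0)}$ to $F_{u(\tau)}(g)$. The product of the other two factors is at most $\|g\|$ in absolute value. Such functions $g$, together with the functions supported in $[1/2,1]$, span a dense subspace.
\end{proof}

We now list the properties of the fast factor. Let $Y$ be uniformly smooth, $\bt\in(0,1)$ and $\sigma>0$. Let $K:{\mathbb Z}\to\R$ be finitely supported, with $K(n)<K(1)$ for all $n\ne1$. We call unit vectors $z_m\in Y$, $m\ge m_0$, a {\it $(\bt,\sigma,K)$-sequence} if
\be\label{Z1}
m^{1-\bt}\|z_m-z_{m-1}\|\to\sigma
\ee
and, uniformly as $\min(j,k)\to\infty$,
\be\label{Z2}
F_{z_k}(z_j)=1+o(1),\qquad jF_{z_k}(z_{j-1}-z_j)=K(j-k)+o(1).
\ee
For the DGA$(t,b,\mu)$ we only use sequences with $\bt=1/p$. With such a sequence we associate the numbers
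\be\label{lam}
\la:=\begin{cases}-K(0)&\text{for the WDGA}(t),\\ 2\ga\sigma^q/b-K(1)&\text{for the DGA}(t,b,\mu),\end{cases}\qquad R:=\frac{\la+K(1)}t.
\ee

\begin{Lemma}\label{CL2} Suppose that $Y$ contains a $(\bt,\sigma,K)$-sequence for which
\be\label{three}
\la>0,\qquad \bt-\la<R,\qquad\la+\bt/C_s<R,\qquad\la+\min K>-R.
\ee
Then there are a dictionary $\D$ in $L_s(Y)$, an element $f\in A_1(\D)$, and a realization of the algorithm such that
$$
\|f_m\|=m^{-\la+o(1)},\qquad r_\D(f_m)\asymp m^{-\bt}.
$$
\end{Lemma}
\begin{proof} For $n\ne1$ we have $\la+K(n)<tR\le R$. By (\ref{three}) we can choose $C<C_s$ and $\delta\in(0,1)$ so that, for all $n\neq 1$,
\be\label{marg}
\max\{|\la-\bt|,\ \la+\bt/C,\ |\la+K(n)|\}\le(1-\delta)R,\quad \delta\le\frac{K(1)-K(n)}{2R}\le1.
\ee
Choose $w>0$ with $e^{\bt w}(1-\delta)<1$, and take the curve from Lemma \ref{CL1}. The function $\psi(x)+\bt x$ is nondecreasing and is constant for $x\le-w$. Since $\psi\ge0$, we get
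\be\label{pre}
e^{-\psi(x)-\bt x}\le e^{\bt w},\qquad x\in\R.
\ee
Put $u_m:=u(\ln m)$ and $x_m:=u_m\otimes z_m$. This is a unit vector with norming functional $F_m:=F_{u_m}\otimes F_{z_m}$.

{\it Step 1. The residuals.} Let $v_j(y):=x_{j-1}-(1-y/j)x_j$, where $y$ runs over a bounded set. Since $\|u_j-u_{j-1}\|=O(1/j)$, relation (\ref{Z1}) gives
\be\label{vn}
\|v_j(y)\|=(\sigma+o(1))j^{\bt-1}.
\ee
Write $x:=\ln(j/k)$. The function $\psi'$ is bounded and uniformly continuous, so
$$
F_{u_k}(u_j)=e^{-\psi(x)},\qquad F_{u_k}(u_{j-1})=e^{-\psi(x)}\left(1+\frac{\psi'(x)+o(1)}j\right).
$$
With (\ref{Z2}) this gives, uniformly as $\min(j,k)\to\infty$,
\be\label{ker}
jF_k(v_j(y))=e^{-\psi(x)}\big(y+\psi'(x)+K(j-k)+o(1)\big).
\ee
Consider the following equation for $y$:
\be\label{eq}
\begin{array}{ll}
F_j(v_j(y))=0&\text{for the WDGA},\\[2pt]
F_{j-1}(v_j(y))-\frac{2\ga}{b}\|v_j(y)\|^q=0&\text{for the DGA}.
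\end{array}
\ee
The left side is continuous in $y$. By (\ref{vn}), (\ref{ker}) and (\ref{lam}), after multiplication by $j$ it tends to $y-\la$. So for large $j$ there are roots $y_j\to\la$. For a large $N$ define
$$
\ff_j:=\frac{v_j(y_j)}{\|v_j(y_j)\|}\quad(j>N),\qquad f_k:=x_k\prod_{j=N+1}^k\left(1-\frac{y_j}j\right)\quad(k\ge N),
$$
and $r_k:=F_k(\ff_{k+1})/t$. Then $f_j=f_{j-1}-c_j\ff_j$ with $c_j:=\|f_{j-1}\|\,\|v_j(y_j)\|$, and
$$
\|f_k\|=k^{-\la+o(1)},\qquad r_k=(R/\sigma+o(1))k^{-\bt}.
$$

{\it Step 2. The greedy inequalities.} From (\ref{vn}) and (\ref{ker}) we obtain
$$
\frac{F_k(\ff_j)}{r_k}=e^{-\psi(x)-\bt x}\,\frac{\la+\psi'(x)+K(j-k)+o(1)}{R}.
$$
If $K(j-k)=0$, we use $-\bt\le\psi'\le\bt/C$. If $K(j-k)\ne0$, then $|j-k|$ is bounded and $\psi'(x)=o(1)$. In both cases (\ref{marg}) and (\ref{pre}) show that, for $N$ large enough,
\be\label{gr}
|F_k(\ff_j)|<r_k,\qquad k\ge N,\quad j>N,\quad j\ne k+1.
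\ee

For $t<1$ we also need elements at which the value $r_k$ is attained. Define
$$
g_j:=\frac12\,u_j\otimes\frac{z_j-z_{j+1}}{\|z_j-z_{j+1}\|}+A_jx_j,
$$
where $A_j$ is chosen so that $F_j(g_j)=r_j$. Then $A_j=r_j(1-K(1)/(2R)+o(1))$ and
$$
\frac{F_k(g_j)}{r_k}=e^{-\psi(x)-\bt x}\left(1-\frac{K(1)-K(j+1-k)}{2R}+o(1)\right).
$$
By (\ref{marg}) and (\ref{pre}), for large $N$ we have $\|g_j\|<1$ and $|F_k(g_j)|\le r_k$ for all $j,k\ge N$.

{\it Step 3. The dictionary.} Let $g^0\neq0$ be supported in $[1/2,1]$, so that all $F_k$ vanish at $g^0$. Any $g$ with $\|g\|<1$ is a convex combination of two unit vectors of the line $g+\R g^0$. We call them the companions of $g$. Each $F_k$ takes the same value at $g$ and at its companions.

Let $\D$ consist of the $\pm\ff_j$, $j>N$, and of all unit vectors $g$ with $|F_k(g)|\le r_k/2$ for all $k\ge N$. If $t<1$, add the companions of the $\pm g_j$, $j\ge N$.

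If $F_k(g)=O(k^{-\bt})$, then the companions of a small multiple of $g$ belong to $\D$, and so $\|g\|_{A_1(\D)}<\infty$. By Lemma \ref{CL1} this applies to $f_N$ and to a dense subspace of $L_s(Y)$. Hence $\D$ is a dictionary. By Step 2,
$$
r_\D(f_k)=r_k,\qquad F_k(\ff_{k+1})=t\,r_\D(f_k).
$$
The first equation in (\ref{eq}) says that $c_j$ minimizes $\|f_{j-1}-c\ff_j\|$. The second is the equation for $c_j$ in both versions of the DGA$(t,b,\mu)$. Thus $f_N,f_{N+1},\dots$ is a realization of the algorithm. It remains to rescale $f_N$ and shift the index.
\end{proof}

\begin{Remark}\label{CR1} For $t=1$ the realization in Lemma \ref{CL2} is the only one, by (\ref{gr}).
\end{Remark}

We use Lemma \ref{CL2} in the following way.

\begin{Lemma}\label{CL3} Let $\ka\in(0,1)$ satisfy (\ref{cond}), and let $R_0>\bt/(1+\ka)$. Then (\ref{three}) holds whenever
\be\label{goal}
|\la-\ka R_0|<\ep,\qquad|R-R_0|<\ep,\qquad\min K>-R_0-\ep
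\ee
with $\ep>0$ small enough.
\end{Lemma}
\begin{proof} We have $\ka R_0>0$ and $\bt-\ka R_0<R_0$. Also
$$
\frac{\bt}{C_s}\le\bt\,\frac{1-\ka}{1+\ka}<(1-\ka)R_0.
$$
So the strict inequalities (\ref{three}) hold with $\ka R_0$, $R_0$, $-R_0$ in place of $\la$, $R$, $\min K$.
\end{proof}

Thus, if (\ref{goal}) can be achieved for all $R_0,\ep>0$, then Lemma \ref{CL2} applies with $\la$ arbitrarily close to $\bt\ka/(1+\ka)$.

\section{Lower bounds in $L_s$}
\label{L}

We construct two kinds of fast sequences. In the first one the function changes a little at every point.

\begin{Lemma}\label{LL1} Let $s\ge2$ and $\sigma>0$. Then $L_s$ contains a $(1/2,\sigma,K)$-sequence with $K(1)=-K(0)=(s-1)\sigma^2/2$ and $K(n)=0$ for other $n$.
\end{Lemma}
\begin{proof} Let $\epsilon_0,\epsilon_1,\dots$ be independent random signs. Put
$$
\xi_m:=\epsilon_m\frac{1+(-1)^m\epsilon_0}2,\quad n_m:=\|1+\sigma m^{-1/2}\xi_m\|,\quad z_m:=\frac{1+\sigma m^{-1/2}\xi_m}{n_m}.
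$$
At each point one of $\xi_{m-1},\xi_m$ vanishes and the other is $\pm1$. This gives (\ref{Z1}). Taylor's formula gives
$$
n_m=1+\frac{(s-1)\sigma^2}{4m}+O(m^{-2}),\qquad F_{z_m}(1)=1-\frac{(s-1)\sigma^2}{4m}+O(m^{-2}).
$$
For $j\ne k$, averaging over $\epsilon_j$ gives $F_{z_k}(z_j)=F_{z_k}(1)/n_j$, while $F_{z_k}(z_k)=1$. Now (\ref{Z2}) follows.
\end{proof}

In the second sequence the function jumps on a small set and then slowly returns. Let $Z$ be a smooth finite-dimensional normed space and $1<v<\infty$. For $e,h\in Z$ with $\|e\|=1$ define
$$
W(\xi):=\frac{\|e+\xi h\|^v-1}{v}-\xi F_e(h),\qquad M:=\sup_{0<\xi\le1}\left(W'(\xi)-\frac{W(\xi)}\xi\right).
$$
The function $W$ is convex and $C^1$, and $W(0)=W'(0)=0$.

\begin{Lemma}\label{LL2} Assume that $W(1)>0$. For any $\nu,\ep>0$ the space $L_v(Z)$ contains a $(1-1/v,\sigma,K)$-sequence such that
$$
\big|\sigma^v-\nu\|h\|^v\big|<\ep,\qquad|K(1)-\nu W(1)|<\ep,
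$$
$$
|K(0)+\nu(W'(1)-W(1))|<\ep,\qquad\min K>-\nu M-\ep.
$$
\end{Lemma}
\begin{proof} Take $\varrho\in(0,1)$ and a positive integer $L$. Put $\xi_i:=\varrho^{i-1}$ for $1\le i\le L$ and $\xi_i:=0$ for other $i\in{\mathbb Z}$. Let $I_l$, $l>\nu$, be indicators of independent events of probability $\nu/l$. For large $m$ define
$$
\tilde z_m:=e+h\sum_lI_l\,\xi_{m-l+1},\qquad n_m:=\|\tilde z_m\|,\qquad z_m:=\tilde z_m/n_m.
$$
The functions $\tilde z_m$ are uniformly bounded, and $\tilde z_m$ depends only on $I_{m-L+1},\dots,I_m$. In a window of bounded length around $m$, two events occur with probability $O(m^{-2})$. Therefore
\be\label{exp}
n_m=1+c/m+O(m^{-2}),\qquad\E\tilde z_m=e+c'h/m+O(m^{-2})
\ee
with constants $c,c'$. For the same reason (\ref{Z1}) holds with $\bt=1-1/v$ and
$$
\sigma^v=\nu\|h\|^v\sum_i|\xi_i-\xi_{i-1}|^v.
$$
Since $z_m\to e$, the first relation in (\ref{Z2}) holds. We prove the second one with
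$$
K(n):=\nu\sum_iW'(\xi_i)(\xi_{i+n-1}-\xi_{i+n}).
$$
If $|j-k|>L$, then $K(j-k)=0$ and $z_k$ is independent of $(z_{j-1},z_j)$. So $|F_{z_k}(z_{j-1}-z_j)|\le\|\E z_{j-1}-\E z_j\|=O(j^{-2})$ by (\ref{exp}).

Now let $n=j-k$ be bounded. We compute in two ways the quantity
$$
\frac{n_j^v-n_k^v}{v}-n_k^{v-1}F_{z_k}(\tilde z_j-\tilde z_k).
$$
By (\ref{exp}) it equals $n_k^{v-1}n_j(1-F_{z_k}(z_j))+O(j^{-2})$. It is also the expectation of $W(\xi')-W(\xi)-W'(\xi)(\xi'-\xi)$, where $\tilde z_k=e+\xi h$ and $\tilde z_j=e+\xi'h$. Keeping the cases in which exactly one event occurs, we get
$$
1-F_{z_k}(z_j)=\frac\nu j\sum_iW'(\xi_i)(\xi_i-\xi_{i+n})+O(j^{-2}).
$$
Subtracting the same formula for $j-1$ completes the proof of (\ref{Z2}).

It remains to choose $\varrho$ and $L$. As $L\to\infty$, the numbers $\sigma$ and $K(n)$ converge, uniformly in $n$, to their values for $L=\infty$. For $L=\infty$ we have
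$$
K(1)=\nu\sum_{i\ge1}W'(\varrho^{i-1})(\varrho^{i-1}-\varrho^i)>0,\qquad K(n)=\varrho^{n-1}K(1)\quad(n\ge1),
$$
and for $n\le0$, with $\xi:=\varrho^{-n}$,
$$
K(n)=-\nu W'(\xi)+\nu\sum_{i\ge1}W'(\xi\varrho^i)(\varrho^{i-1}-\varrho^i)\le0.
$$
In particular, $\sup_{n\ne1}K(n)<K(1)$. The two sums are Riemann sums. As $\varrho\to1$ they tend to $W(1)$ and to $W(\xi)/\xi$, uniformly in $\xi\in(0,1]$. Also, $\sum_i|\xi_i-\xi_{i-1}|^v=1+(1-\varrho)^v/(1-\varrho^v)\to1$. So we first take $\varrho$ close to $1$ and then take $L$ large.
\end{proof}

{\bf Proof of Theorem \ref{T1} (ii).} For $\al\ge\al_*$ we have
$$
\ga_m(1,L_s)\le\ga_m(\al,L_s)\le\ga_m(\al_*,L_s)\le Cm^{-\al_*/p},
$$
so we need to bound $\ga_m(1,L_s)$ from below. We take $Y=L_s$. Then $L_s(Y)$ is isometric to $L_s$. Let $R_0>0$ be given. We check that (\ref{goal}) can be achieved for any $\ep>0$.

{\bf (I).} {\it The DGA$(t,b,\mu)$, $s\ge2$.} Use Lemma \ref{LL1} with $2\ga\sigma^2=tbR_0$. Then $K(1)=-\min K=tbR_0/2$, $R=R_0$ and $\la=t(1-b/2)R_0=\ka R_0$.

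In the other two cases we use Lemma \ref{LL2} with $Z=\R$, $v=s$ and $e=1$. Then
$$
W(\xi)=D(1+\xi h,1),\qquad\xi W'(\xi)-W(\xi)=D(1,1+\xi h).
$$

{\bf (II).} {\it The DGA$(t,b,\mu)$, $s<2$.} Choose $h$ so that $W(1)/|h|^s$ is close to its supremum $2\ga\vartheta_s$, and define $\nu$ by $2\ga\nu|h|^s=tbR_0$. Then we can make $R$ close to $R_0$, $K(1)$ close to $tb\vartheta_sR_0$, and hence $\la$ close to $\ka R_0$. Since $D(1,1+\xi h)\le2\ga\vartheta_s|\xi h|^s$, we have $\nu M\le tb\vartheta_sR_0\le R_0$.

{\bf (III).} {\it The WDGA$(t)$.} Choose $h$ so that $D(1+h,1)/D(1,1+h)$ is close to $C_s$, and define $\nu$ by
$$
\nu W'(1)=\nu\big(D(1+h,1)+D(1,1+h)\big)=tR_0.
$$
Then we can make $R=(K(1)-K(0))/t$ close to $R_0$ and $\la=-K(0)$ close to $tR_0/(1+C_s)=\ka R_0$. Also $\nu M\le\nu W'(1)\le R_0$.

In each case Lemmas \ref{CL2} and \ref{CL3} give $f\in A_1(\D)$ with $\|f_m\|=m^{-\la+o(1)}$, where $\la$ is as close to $\bt\al_*$ as we like. In cases (I) and (II), and in case (III) with $s\le2$, we have $\bt=1/p$, and the proof is complete.

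In case (III) with $s>2$ we have $\bt=1-1/s>1/p=1/2$, and we slow the example down. Write $r_k:=r_\D(f_k)\asymp k^{-\bt}$. Given a large $m$, let $n$ be the first index with $r_n\le m^{-1/2}$. Then
\be\label{fn}
r_n\asymp m^{-1/2},\qquad\|f_n\|=m^{-\la/(2\bt)+o(1)}.
\ee
We keep $f_0,\dots,f_n$ and continue differently. Pass to $L_s([0,1]\times\{-1,1\}^m)$, which is isometric to $L_s$, and let $\epsilon_1,\dots,\epsilon_m$ be the new coordinates. For small $\eta>0$ put
$$
\zeta_i:=\frac{1+\eta\epsilon_i}{\|1+\eta\epsilon_i\|},\qquad \ell:=\E J(\zeta_1),\qquad r(\eta):=\frac{1-\ell\,\E\zeta_1}{\|1-\ell\zeta_1\|}.
$$
Both $\ell$ and $\E\zeta_1$ equal $1-(s-1)\eta^2/2+O(\eta^4)$, so $r(\eta)=(s-1+o(1))\eta$. Choose $\eta\asymp m^{-1/2}$ with $r(\eta)=r_n$. For $1\le i\le m$ let $f_{n+i}:=\ell\zeta_if_{n+i-1}$, and let $\ff_{n+i}$ be the normalized difference $f_{n+i-1}-f_{n+i}=f_{n+i-1}(1-\ell\zeta_i)$. Write $F_k:=F_{f_k}$.

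By independence,
$$
F_k(\ff_{n+i})=r_nF_k(f_{n+i-1})/\|f_{n+i-1}\|,\qquad k<n+i.
$$
For $k\ge n+i$ we have $F_k(\ff_{n+i})=0$, because $\E[J(\zeta_i)(1-\ell\zeta_i)]=0$. For $g\in\D$ we have $F_{n+i}(g)=\ell^iF_n(g)$.

Let $\D'$ be the set of unit vectors $g$ with $|F_k(g)|\le r_{\min(k,n)}$ for all $k\le n+m$. It is a dictionary by the argument of Step 3 in the proof of Lemma \ref{CL2}. Since $r_n\le r_k$ for $k\le n$, it contains $\D$ and all the $\ff_{n+i}$. So $f_0,\dots,f_{n+m}$ is a realization of the WDGA$(t)$ with respect to $\D'$, and $f_0\in A_1(\D')$. By (\ref{fn}),
$$
\ga_m(1,L_s)\ge\|f_m\|\ge\|f_{n+m}\|=\ell^m\|f_n\|=m^{-\la/(2\bt)+o(1)}.
$$
Since $\la/(2\bt)$ is arbitrarily close to $\al_*/2$, the theorem is proved. \qed

\section{The lower bound for spaces with a given modulus of smoothness}
\label{B}

In this section we prove Theorem \ref{T2} (ii). For $q=2$ take $X=L_s$ with $s=2\ga+1$. Then $\theta_2=\vartheta_s=1/2$, and (\ref{cond}) follows from (\ref{cond2}) and (\ref{Cs}). Case (I) of Section \ref{L} gives the required example.

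Let $q<2$. Put $s:=2/(1-\ka)>2$. Then $s-1=(1+\ka)/(1-\ka)$, so (\ref{cond}) holds and $q\ga>(s-1)^{q/2}$. We take $X=L_s(L_q(Z))$ with a suitable plane $Z$. To keep track of the exact constant $\ga$ we use an inequality of the type studied in \cite{BCL}:
\be\label{BCL}
\left(\frac{\|x+y\|^s+\|x-y\|^s}2\right)^{q/s}\le\|x\|^q+q\ga\|y\|^q.
\ee
It implies (\ref{rho}). By Minkowski's inequality with exponent $s/q$, it passes from $Z$ to $Y=L_q(Z)$ and from $Y$ to $L_s(Y)$. We now construct a plane that satisfies (\ref{BCL}) and in which Lemma \ref{UL2} is nearly an equality.

\begin{Lemma}\label{BL1} Let $q<2\le s$, $q\ga>(s-1)^{q/2}$ and $\ep\in(0,1/2)$. There are a two-dimensional space $Z$ satisfying (\ref{BCL}) and $e,h\in Z$, $\|e\|=1$, such that the quantities $W$ and $M$ of Section \ref{L}, with $v=q$, satisfy
$$
\left|\frac{W(1)}{2\ga\theta_q\|h\|^q}-1\right|<2\ep,\qquad M\le W(1).
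$$
\end{Lemma}
\begin{proof} First, for all $\xi\in\R$ and $u>0$,
\be\label{sd}
(\xi+u)_+^q-2\xi_+^q+(\xi-u)_+^q\le u^q/\theta_q.
\ee
Indeed, let $u=1$. The left side is nondecreasing for $\xi\le0$ and decreasing for $\xi\ge1$. On $[0,1]$ it is maximal at $\xi=(2^{p-1}-1)^{-1}$, where it equals $2\xi^{q-1}=1/\theta_q$.

Let $|\cdot|$ be the Euclidean norm of $\R^2$ and $A:=2\ga\theta_q(1-\ep)$. For a small $\eta>0$ define the norm
$$
\|x\|:=|x|+N(x),\qquad N(x):=\frac{Aq(q-1)}2\int_0^\eta|x_2-\tau x_1|\,\tau^{q-2}d\tau.
$$
We have $N(x)\le C\eta^{q-1}|x|$. We first fix a small $u_0$ and then take $\eta\le u_0$ small. It is enough to check (\ref{BCL}) for $|x|=1$.

Let $|y|\le u_0$ and put $u:=(1+\eta)|y|$. Then
$$
N(x+y)+N(x-y)-2N(x)\le Aq(q-1)\int_0^\eta(u-|x_2-\tau x_1|)_+\tau^{q-2}d\tau.
$$
The integral vanishes unless $|x_2|\le u+\eta$, and then $|x_1|$ is close to $1$. If we extend the integral to $(0,\infty)$, the right side becomes $A|x_1|$ times the second difference of $\xi_+^q$ at $x_2/x_1$ with step $u/|x_1|$. By (\ref{sd}) it is at most $2\ga(1-\ep)|x_1|^{1-q}u^q$.

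The second difference of the Euclidean norm is $O(|y|^2)$. So is the difference between the mean of order $s$ and the arithmetic mean of $\|x\pm y\|$. Since $q<2$, for small $u_0$ and all $\eta\le u_0$ we get
$$
\left(\frac{\|x+y\|^s+\|x-y\|^s}2\right)^{1/s}\le\|x\|+\ga(1-\ep/2)|y|^q.
$$
The right side is close to $1$. Raising to the power $q$ gives (\ref{BCL}) if $u_0$ is small enough.

Let $|y|\ge u_0$. Bonami's two-point inequality \cite{Bon} gives, in a Euclidean space,
$$
\left(\frac{|x+y|^s+|x-y|^s}2\right)^{2/s}\le|x|^2+(s-1)|y|^2.
$$
Hence the left side of (\ref{BCL}) is at most $(1+C\eta^{q-1})^q(1+(s-1)^{q/2}|y|^q)$. Since $q\ga>(s-1)^{q/2}$, for small $\eta$ this is at most $1+q\ga|y|^q$ for all $|y|\ge u_0$. This proves (\ref{BCL}).

Finally, for $\xi\le\eta$ the function $N((1,\xi))$ is the sum of an affine function and $A\xi_+^q$. Let $n:=\|(1,0)\|$, $e:=(1,0)/n$ and $h:=(0,\delta)/n$. As $\delta\to0$ with $\eta$ fixed,
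$$
\delta^{-q}W(\xi)\to(A/n)\,\xi^q\qquad\text{in }C^1[0,1].
$$
So $M/W(1)\to q-1<1$. Both $n$ and $\|h\|/\delta$ tend to $1$ as $\eta\to0$. It remains to take $\eta$ small and then $\delta$ small.
\end{proof}

We now complete the proof of Theorem \ref{T2} (ii). Given $R_0>0$, apply Lemma \ref{LL2} with $v=q$, with $Z,e,h$ from Lemma \ref{BL1}, and with $\nu$ defined by $2\ga\nu\|h\|^q=tbR_0$. We obtain a $(1/p,\sigma,K)$-sequence in $Y=L_q(Z)$ for which $R$ is arbitrarily close to $R_0$ and $K(1)$ is arbitrarily close to $tb\theta_qR_0$. Hence $\la$ is arbitrarily close to $\ka R_0$. Also $\nu M\le\nu W(1)\le R_0$ for small $\ep$, because $\theta_q<1$. So (\ref{goal}) can be achieved. The space $X=L_s(Y)$ satisfies (\ref{rho}), and Lemmas \ref{CL2} and \ref{CL3} give an expansion in it with $\|f_m\|=m^{-\la+o(1)}$, where $\la$ is arbitrarily close to $\al_*/p$. \qed

\begin{Remark}\label{BR1} We do not know the exponent in $L_s$, $s\ne2$, when (\ref{cond}) fails. Theorem \ref{T1} (iii) only says that it is larger than $\al_*/p$. We also do not know the least $\ga$ for which Theorem \ref{T2} (ii) holds, or whether the term $o(1)$ in Theorem \ref{T1} (ii) can be removed.
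\end{Remark}

\end{document}
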